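# An Elementary Proof of the Nonsmooth Envelope Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the directional envelope theorem of Morand, Reffett and Tarafdar. The theorem concerns finite dimensional programs with a locally Lipschitz objective whose parameter gradient is jointly continuous, $C^1$ constraints, and nonempty, uniformly compact feasible sets. The Strict Mangasarian-Fromovitz Constraint Qualification (SMFCQ) is assumed at every optimum. We let the maximizer choose the parameter from a short segment, and use the Fritz John conditions to see which endpoint is chosen. No implicit function theorem, error bound, linear programming duality or subdifferential of the value function is needed. The envelope formula follows whenever its terms do not depend on the choice of multiplier, and so in particular when multipliers are unique, as in the original proof. An example shows that this proviso cannot be dropped.

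## 1 Introduction

When the feasible set does not depend on the parameter, as in Danskin [5] and Milgrom and Segal [12], envelope theorems rest on a simple comparison: a choice that is optimal at one parameter remains available at another. When the constraints move, this comparison is lost, and most of the work goes into replacing it.

Morand, Reffett and Tarafdar ([13], Theorem 7; see also [14]) treat moving constraints in nonconvex programs with Lipschitz objectives. Under SMFCQ, uniform compactness and smoothness in the parameter, they express the directional derivative of the value function as the largest parameter derivative of the Lagrangian over the optimal solutions.

There are two established routes to such results. The first, for smooth data, is that of Gauvin and Tolle [7], Gauvin and Dubeau [6], Bonnans and Shapiro ([2], Theorem 4.26) and Bai and Ye [1]. It constructs feasible points by an implicit function theorem or an error bound, and passes from directions to multipliers by duality for a linearized program. The second admits Lipschitz data and is that of Rockafellar [15], Clarke ([3], Theorem 6.5.2) and Gollan [8]. It estimates generalized gradients of the value function and deduces bounds on its Dini derivatives. Mao and Ye [10] give recent subdifferential estimates of this kind. The proof in [13] takes the second route. It cites Clarke for the bounds, Kyparisis [9] for uniqueness of multipliers, and Gauvin and Dubeau for attainment of the maximum.

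In this paper we show that the Fritz John conditions are enough. To compare the parameters $s$ and $s+tx$, we let the maximizer choose any parameter $s+\tau x$ with $0\le\tau\le t$, at a price $c$ per unit of $\tau$. For small $t$, the first order conditions force $\tau=t$ if the price is below the derivative of the Lagrangian, and $\tau=0$ if it is above. The first case supplies a good feasible point at $s+tx$, and the second supplies one at $s$. Thus a single lemma restores Danskin's comparison in both directions. Continuity of the value function need not be established first, and attainment of the maximum needs no separate argument.

The ingredients are old. The parameter is treated as a choice variable by Silberberg [16], and in the reformulation from [15] that is used in [13]. Subtracting a linear function and locating an extremum on a segment is the usual proof of the mean value theorem, carried into nonsmooth analysis by Zagrodny [17] and Clarke and Ledyaev [4]. Quadratic localization and limits of normalized multipliers appear in McShane [11]. Our contribution is their combination in Lemma 5, which we have not seen elsewhere.

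Two points of interpretation matter. First, the formula in [13] refers to one multiplier at each optimum, and its proof uses uniqueness of that multiplier. SMFCQ gives uniqueness when the objective is strictly differentiable in the action, but not for every Lipschitz objective. We prove the formula whenever the choice of multiplier does not affect its terms, and two-sided bounds in all cases. Second, we read "smooth in the parameter" as joint continuity of the parameter gradient. If either point is simply dropped, the statement is false.

Section 2 describes the programs and their multipliers, and Section 3 proves the theorem. Section 4 contains the counterexamples just mentioned. The appendix recalls the short proof of the Fritz John rule.

## 2 Lipschitz Programs

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ be open, and consider
$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A: g(a,s)\le 0,\ h(a,s)=0\},\tag{2.0.1}$$
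where $g$ and $h$ take values in $\mathbb R^p$ and $\mathbb R^q$. The set of optimal solutions is $A^*(s)$. We fix $s\in S$ and a direction $x\in\mathbb R^m$ throughout.

**Assumption 1:**

(a) *$f$ is locally Lipschitz, and $g$ and $h$ are $C^1$, on $A\times S$.*

(b) *$f$ is smooth in the parameter: $\nabla_s f$ exists and is continuous on $A\times S$.*

(c) *$D$ is nonempty and uniformly compact near $s$: there is a compact $C\subset A$ with $\emptyset\ne D(s')\subset C$ for all $s'$ near $s$.*

By (c), the maximum in (2.0.1) is attained for parameters near $s$. We use (b) only through the following consequence of the mean value theorem: for $a^*\in A^*(s)$,
$$f(a,s+tx)=f(a,s)+t\,\nabla_s f(a^*,s)\cdot x+o(t)\qquad\text{as }a\to a^*,\ t\downarrow0.\tag{2.0.2}$$

We write $\partial\varphi$ for the Clarke gradient of a locally Lipschitz function $\varphi$, and $\partial_a f(a,s)$ for that of $f(\cdot,s)$. Only its basic properties are needed ([3], Sections 2.1–2.3):

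- $\partial\varphi$ is locally bounded and has a closed graph.
- $0\in\partial\varphi$ at a local maximum, and $\partial(\varphi+\psi)=\partial\varphi+\nabla\psi$ if $\psi$ is $C^1$.
- $\partial\varphi$ is a singleton where $\varphi$ is strictly differentiable, and hence everywhere if $\varphi$ is $C^1$.

The set of Karush-Kuhn-Tucker multipliers at $a\in D(s)$ is
$$K(a,s)=\{(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q:\ \lambda g(a,s)=0,\ (\lambda\nabla_a g+\mu\nabla_a h)(a,s)\in\partial_a f(a,s)\}.$$
The corresponding derivatives of the Lagrangian in the direction $x$ form the set
$$\Lambda(a)=\{(\nabla_s f-\lambda\nabla_s g-\mu\nabla_s h)(a,s)\cdot x:\ (\lambda,\mu)\in K(a,s)\}.$$

**Definition 1** *A point $a\in D(s)$ is normal if zero is the only $(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q$ with $\lambda g(a,s)=0$ and $(\lambda\nabla_a g+\mu\nabla_a h)(a,s)=0$.*

**Definition 2** *Let $a\in D(s)$ and $(\bar\lambda,\bar\mu)\in K(a,s)$. Split the active inequality constraints into $I_+$, where $\bar\lambda_i>0$, and $I_0$, where $\bar\lambda_i=0$. SMFCQ holds at $a$ if, for some such multiplier:*

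*(i) the vectors $\nabla_a g^i(a,s)$, $i\in I_+$, and $\nabla_a h^j(a,s)$, $j=1,\dots,q$, are linearly independent;*

*(ii) some $y$ orthogonal to all these vectors has $\nabla_a g^i(a,s)\cdot y<0$ for all $i\in I_0$.*

Our only tool is the Fritz John rule (see [3], Theorem 6.1.1). It concerns a single program, involves no constraint qualification, and is proved in the appendix.

**Proposition 3** *Let $F$ be locally Lipschitz, and let $G$ and $H$ be $C^1$ vector functions, on an open subset of a Euclidean space. Suppose $\bar z$ maximizes $F$ subject to $G\le0$ and $H=0$. Then there are $\xi\in\partial F(\bar z)$ and $(\alpha,\lambda,\mu)\neq0$ with*
$$\alpha\ge0,\qquad\lambda\ge0,\qquad\lambda G(\bar z)=0,\qquad\alpha\xi=\lambda\nabla G(\bar z)+\mu\nabla H(\bar z).$$

The next lemma collects standard facts. Its uniqueness statement is the easy half of the result of Kyparisis [9].

**Lemma 4** *Let Assumption 1 hold and let $a\in A^*(s)$.*

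*(a) If $a$ is normal, then $K(a,s)$, and hence $\Lambda(a)$, is nonempty and compact.*

*(b) If SMFCQ holds at $a$, then $a$ is normal. If also $f(\cdot,s)$ is strictly differentiable at $a$, then $K(a,s)$ is a singleton.*

**Proof.** (a) Normality excludes $\alpha=0$ in Proposition 3, so the closed set $K(a,s)$ is nonempty. Since $\partial_a f(a,s)$ is bounded, multipliers whose norms tend to infinity would, after division by those norms, cluster at a unit vector violating normality.

(b) Suppose that $(\lambda\nabla_a g+\mu\nabla_a h)(a,s)=0$, where $\lambda$ vanishes on the inactive constraints and is nonnegative on $I_0$. Multiplying by $y$ shows that $\lambda$ vanishes on $I_0$. Linear independence then gives $(\lambda,\mu)=0$. This proves normality. If $\partial_a f(a,s)$ is a singleton, the same argument applies to the difference between any multiplier and $(\bar\lambda,\bar\mu)$. ■

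## 3 Differentiability of the Value Function

### 3.1 Stability Bounds

We begin with the program in which the parameter can be moved at price $c$. Its objective is the right side of (2.0.2) without the remainder, less the cost of the move and a quadratic term that keeps the solution near a given optimum.

**Lemma 5** *Under Assumption 1, let $a^*\in A^*(s)$ be normal and put $d=\nabla_s f(a^*,s)\cdot x$. Let $a_k\to a^*$, $t_k\downarrow0$ and $c\in\mathbb R$. For large $k$, let $(b_k,\tau_k)$ maximize*
$$F_k(a,\tau)=f(a,s)+(d-c)\tau-|a-a_k|^2\quad\text{subject to}\quad 0\le\tau\le t_k,\ \ a\in D(s+\tau x).\tag{3.1.1}$$
*Then $b_k\to a^*$, and:*

*(i) if $c<\min\Lambda(a^*)$, then $\tau_k=t_k$ for all large $k$;*

*(ii) if $c>\max\Lambda(a^*)$, then $\tau_k=0$ for all large $k$.*

**Proof.** For large $k$, the feasible set in (3.1.1) is a closed subset of $C\times[0,t_k]$ containing $(a^*,0)$. So a maximizer exists, and $F_k(b_k,\tau_k)\ge F_k(a^*,0)$. Any cluster point $b$ of $(b_k)$ therefore lies in $D(s)$ and satisfies
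$$f(b,s)-|b-a^*|^2\ge V(s)\ge f(b,s).$$
Hence $b_k\to a^*$.

Apply Proposition 3 in the variables $(a,\tau)$, with multipliers $u_k\ge0$ for $\tau\le t_k$ and $v_k\ge0$ for $-\tau\le0$. For some $\xi_k\in\partial_a f(b_k,s)$ we obtain
$$\alpha_k\big(\xi_k-2(b_k-a_k)\big)=\lambda_k\nabla_a g+\mu_k\nabla_a h,\qquad\lambda_k g=0,\tag{3.1.2}$$
$$\alpha_k(d-c)-(\lambda_k\nabla_s g+\mu_k\nabla_s h)\cdot x=u_k-v_k,\tag{3.1.3}$$
where the constraints and their gradients are evaluated at $(b_k,s+\tau_kx)$. Since $t_k>0$, at most one of $u_k,v_k$ is nonzero. If $(\alpha_k,\lambda_k,\mu_k)$ were zero, (3.1.3) would then make all the multipliers vanish. So we may scale them to have $|(\alpha_k,\lambda_k,\mu_k)|=1$.

Every subsequence has a further subsequence along which $(\alpha_k,\lambda_k,\mu_k,\xi_k)$ converges, say to $(\alpha,\lambda,\mu,\xi)$. Then $\xi\in\partial_a f(a^*,s)$, and (3.1.2) gives
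$$\alpha\xi=(\lambda\nabla_a g+\mu\nabla_a h)(a^*,s),\qquad\lambda g(a^*,s)=0.$$
Normality forces $\alpha>0$, so $(\lambda,\mu)/\alpha\in K(a^*,s)$. By (3.1.3), along this further subsequence,
$$u_k-v_k\to\alpha(\ell-c)\qquad\text{for some }\ell\in\Lambda(a^*).$$

If $\tau_k<t_k$ for infinitely many $k$, start from those indices. There $u_k=0$, so $\ell\le c$. This proves (i). If $\tau_k>0$ for infinitely many $k$, start from those indices instead. There $v_k=0$, so $\ell\ge c$. This proves (ii). ■

Let $D_+V(s;x)$ and $D^+V(s;x)$ be the lower and upper limits of $(V(s+tx)-V(s))/t$ as $t\downarrow0$. Each case of the lemma gives one of the Gauvin-Dubeau bounds.

**Proposition 6** *Under Assumption 1, if every point of $A^*(s)$ is normal, then there is $\bar a\in A^*(s)$ such that*
$$\sup_{a^*\in A^*(s)}\min\Lambda(a^*)\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \max\Lambda(\bar a).$$

**Proof.** *Lower bound.* Take any $a^*\in A^*(s)$, $c<\min\Lambda(a^*)$ and $t_k\downarrow0$. Apply Lemma 5(i) with $a_k=a^*$. For large $k$ we have $b_k\in D(s+t_kx)$ and $F_k(b_k,t_k)\ge F_k(a^*,0)=V(s)$. By (2.0.2),
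$$V(s+t_kx)\ge f(b_k,s+t_kx)=f(b_k,s)+d\,t_k+o(t_k)\ge V(s)+c\,t_k+o(t_k).$$
Thus $D_+V(s;x)\ge c$. Now let $c\uparrow\min\Lambda(a^*)$.

*Upper bound.* Choose $t_k\downarrow0$ along which the difference quotient tends to $D^+V(s;x)$, and choose $a_k\in A^*(s+t_kx)$. Passing to a subsequence, we may assume $a_k\to\bar a\in D(s)$. The lower bound gives $f(\bar a,s)=\lim V(s+t_kx)\ge V(s)$, so $\bar a\in A^*(s)$.

Apply Lemma 5(ii) with $a^*=\bar a$ and any $c>\max\Lambda(\bar a)$. For large $k$ we have $b_k\in D(s)$, and $(a_k,t_k)$ is feasible in (3.1.1). By (2.0.2),
$$V(s)\ge F_k(b_k,0)\ge F_k(a_k,t_k)=f(a_k,s)+(d-c)t_k=V(s+t_kx)-c\,t_k+o(t_k).$$
Thus $D^+V(s;x)\le c$. Now let $c\downarrow\max\Lambda(\bar a)$. ■

### 3.2 Directional Differentiability

We can now prove Theorem 7 of [13], with the proviso on multipliers made explicit.

**Theorem 7** *Under Assumption 1, suppose that at each $a^*\in A^*(s)$ SMFCQ holds and the term in braces below is the same for all $(\lambda,\mu)\in K(a^*,s)$. Then $V'(s;x)$ exists and*
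$$V'(s;x)=\max_{a^*\in A^*(s)}\big\{(\nabla_s f-\lambda\nabla_s g-\mu\nabla_s h)(a^*,s)\cdot x\big\},\tag{3.2.1}$$
*the maximum being attained. The proviso on the term in braces holds for every $x\in\mathbb R^m$ if each $K(a^*,s)$ is a singleton. Under SMFCQ, this is the case whenever $f(\cdot,s)$ is strictly differentiable at the optimal solutions.*

**Proof.** By Lemma 4 and the proviso, every $a^*\in A^*(s)$ is normal and $\Lambda(a^*)$ consists of one number $\ell(a^*)$. Proposition 6 gives
$$\ell(\bar a)\le\sup_{a^*\in A^*(s)}\ell(a^*)\le D_+V(s;x)\le D^+V(s;x)\le\ell(\bar a),$$
so equality holds throughout. The last assertion is Lemma 4(b). ■

The theorem does not require $f$ to be differentiable in $a$. For instance, with $f=a_2-|a_1|$, $g=a_1^2-1$ and $h=a_2-s$, the optimum is at a kink of $f$ and the only multiplier is $(\lambda,\mu)=(0,1)$.

## 4 Examples

These examples justify the two points of interpretation in the introduction. They play no part in the proof.

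### 4.1 SMFCQ with Many Multipliers

Let $A=S=\mathbb R$, with the single constraint $h(a,s)=a-s=0$. Let $f(a,s)=a\sin(\log|a|)$ for $a\neq0$, and $f(0,s)=0$. This objective is Lipschitz and independent of $s$, and $D(s)=\{s\}$. So Assumption 1 and SMFCQ hold. Yet
$$\frac{V(t)-V(0)}{t}=\sin(\log t)$$
has no limit as $t\downarrow0$. Here $K(0,0)=[-\sqrt2,\sqrt2]$. Thus the proviso in Theorem 7 cannot be omitted.

### 4.2 Weaker Notions of Smoothness

Define $\psi(0,0)=0$ and, elsewhere,
$$\psi(u,v)=\frac{u^4v}{u^4+v^2}-u^4.$$
The fraction is at most $u^2/2$ in absolute value, so $\psi$ is differentiable at the origin with zero gradient. Away from the origin, the partial derivatives of the fraction in $u$ and $v$ are bounded in absolute value by $4(u^4+v^2)^{1/4}$ and $1$. Hence $\psi$ is locally Lipschitz and everywhere differentiable. It is also $C^\infty$ in each variable separately.

Take $f(a,s)=\psi(a,s)$ and $g=a^2-1$. At $s=0$ the only optimum is $a=0$, the constraint is inactive, and the right side of (3.2.1) is zero. But for $0<t\le1$,
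$$V(t)-V(0)\ge\psi(\sqrt t,t)=t/2-t^2.$$
So Assumption 1(b) cannot be replaced by smoothness of $f(a,\cdot)$ for each fixed $a$.

The same value function arises from $f(a,s)=\psi(a_1,a_2)$, $g=a_1^2-1$ and $h=a_2-s$. Now Assumption 1 and SMFCQ hold at $s=0$, and $f$ is differentiable. The multiplier computed from its ordinary gradient is zero, and (3.2.1) fails with that multiplier. So strict differentiability in the last sentence of Theorem 7 cannot be replaced by differentiability.

## 5 APPENDIX: The Fritz John Rule

The following is McShane's penalty argument [11], written with Clarke gradients.

**Proof of Proposition 3.** Put $P=|G^+|^2+|H|^2$, where $G^+$ is the componentwise positive part. This function is $C^1$. Let $B$ be a closed ball in the domain, centered at $\bar z$, and let $z_k$ maximize $F(z)-|z-\bar z|^2-kP(z)$ on $B$. Comparison with $\bar z$ gives
$$F(z_k)-|z_k-\bar z|^2-kP(z_k)\ge F(\bar z).$$
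Hence $P(z_k)\to0$, and every cluster point $z$ of $(z_k)$ is feasible with $F(z)-|z-\bar z|^2\ge F(\bar z)$. It follows that $z_k\to\bar z$.

For large $k$, the point $z_k$ is interior to $B$, so some $\xi_k\in\partial F(z_k)$ satisfies
$$\xi_k-2(z_k-\bar z)=\lambda_k\nabla G(z_k)+\mu_k\nabla H(z_k),\qquad\lambda_k=2kG^+(z_k),\quad\mu_k=2kH(z_k).$$
Divide by $N_k=|(1,\lambda_k,\mu_k)|$. Along a subsequence, $(1,\lambda_k,\mu_k)/N_k$ converges to a unit vector $(\alpha,\lambda,\mu)$ with $\alpha\ge0$ and $\lambda\ge0$, and $\xi_k$ converges to some $\xi\in\partial F(\bar z)$. In the limit, $\alpha\xi=\lambda\nabla G(\bar z)+\mu\nabla H(\bar z)$. Finally, if $G^i(\bar z)<0$, then the $i$-th component of $\lambda_k$ vanishes for large $k$. Hence $\lambda G(\bar z)=0$. ■

## References

[1] K. Bai and J. J. Ye, 2023. Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604.

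[2] J. F. Bonnans and A. Shapiro, 2000. *Perturbation Analysis of Optimization Problems*, Springer.

[3] F. H. Clarke, 1983. *Optimization and Nonsmooth Analysis*, Wiley.

[4] F. H. Clarke and Yu. S. Ledyaev, 1994. Mean value inequalities, *Proceedings of the American Mathematical Society* 122, 1075-1083.

[5] J. M. Danskin, 1967. *The Theory of Max-Min*, Springer.

[6] J. Gauvin and F. Dubeau, 1982. Differential properties of the marginal function in mathematical programming, *Mathematical Programming Study* 19, 101-119.

[7] J. Gauvin and J. W. Tolle, 1977. Differential stability in nonlinear programming, *SIAM Journal on Control and Optimization* 15, 294-311.

[8] B. Gollan, 1984. On the marginal function in nonlinear programming, *Mathematics of Operations Research* 9, 208-221.

[9] J. Kyparisis, 1985. On uniqueness of Kuhn-Tucker multipliers in nonlinear programming, *Mathematical Programming* 32, 242-246.

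[10] W. Mao and J. J. Ye, 2026. Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241.

[11] E. J. McShane, 1973. The Lagrange multiplier rule, *American Mathematical Monthly* 80, 922-925.

[12] P. Milgrom and I. Segal, 2002. Envelope theorems for arbitrary choice sets, *Econometrica* 70, 583-601.

[13] O. Morand, K. Reffett and S. Tarafdar, 2013. A nonsmooth approach to envelope theorems, manuscript, July 2013.

[14] O. Morand, K. Reffett and S. Tarafdar, 2018. Generalized envelope theorems: applications to dynamic programming, *Journal of Optimization Theory and Applications*, doi:10.1007/s10957-018-1241-5.

[15] R. T. Rockafellar, 1982. Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Mathematical Programming Study* 17, 28-66.

[16] E. Silberberg, 1974. A revision of comparative statics methodology in economics, or, how to do comparative statics on the back of an envelope, *Journal of Economic Theory* 7, 159-172.

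[17] D. Zagrodny, 1988. Approximate mean value theorem for upper subderivatives, *Nonlinear Analysis* 12, 1413-1428.
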